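\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Distributed Scheduling for Crosspoint-Buffered Switches with Size-Independent Mean Delay under Bernoulli Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large packet switch needs a scheduler that offers full throughput and low delay with little coordination between ports. For a crosspoint buffered switch with one-cell buffers and no speedup, Ye, Shen and Panwar showed that their distributed algorithm DISQUO is stable when the ports are given the load margin and the largest queue length. Their theorem does not quantify the delay. We present an algorithm for the same switch, called REPOOL, whose ports use only their own arrivals, the occupancy of their own crosspoint buffers, the switch size, a common clock and a common random seed. For i.i.d.\ Bernoulli traffic with independent inputs and all port loads at most $1-\epsilon$, where $0<\epsilon\le1/2$, we prove that REPOOL is stable and that every flow has long-run mean delay $O(\epsilon^{-2}\log(1/\epsilon))$. The constant depends neither on the number of ports nor on the traffic matrix. The algorithm needs no prior knowledge of the rates and sends no control messages or dummy cells. It performs $O(1)$ operations per port for each slot and each cell.
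\end{abstract}

\section{Introduction}
\label{sec:intro}
As the number of ports $N$ grows, it becomes hard for a central scheduler to collect queue lengths and compute a matching in every time slot. A small buffer at each crosspoint allows the inputs and outputs to act separately. The question is how much throughput and delay must be given up in return. Throughout, $1-\epsilon$ is an upper bound on the load of every port.

Early results on throughput used additional resources, such as a speedup of two \cite{chuang}, or crosspoint buffers that grow as the load approaches one \cite{giaccone}. Buffers of two cells suffice if the rates are known \cite{he}, or if the ports agree on a changing frame size \cite{dfs}. Ye, Shen and Panwar \cite{ysp} reached one-cell buffers without speedup. Their algorithm, DISQUO, adapts queue-based CSMA \cite{shahshin,ghaderi} and uses the crosspoint buffers to pass information implicitly. Their main theorem states that DISQUO is stable under admissible Bernoulli traffic, with weights that depend on $\epsilon$ and on the largest queue in the switch. Their simulations suggest that the delay does not grow with $N$, but the theorem asserts only that the mean queues are finite. In wireless networks, stability is possible without any messages \cite{sst}, and queue bounds polynomial in the network size are known in a fraction of the capacity region \cite{jiang}.

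Quantitative delay bounds come mostly from input-queued switches with explicit coordination. Maximal matchings and the QPS-r algorithm have delay independent of $N$ at loads below $1/2$ \cite{qps}. At higher loads, centralized batching gives delay $O(\epsilon^{-2}\log N)$ \cite{nmc,stz}, and the centralized policy of \cite{swz} gives total backlog $O(N/\epsilon+N^3)$. For uniform traffic in large switches with load tending to one, Ameen and Wang \cite{aw} recently obtained delay $O(\epsilon^{-1-\delta}\log(N/\epsilon))$ for any fixed $\delta>0$, again with a central scheduler. At a fixed load above $1/2$, the published bounds that we know for general traffic all grow with $N$, unless speedup or unbounded crosspoint buffers are allowed.

We remove this dependence on $N$, and we do so with a distributed algorithm, REPOOL (REserve or POOL). Suppose that the traffic is i.i.d.\ Bernoulli with independent inputs, that $\epsilon\le 1/2$, and put $h=\epsilon^{-1}\ln(1/\epsilon)$. Theorem~\ref{thm:main} and Corollary~\ref{cor:delay} strengthen the theorem of \cite{ysp} as follows.
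\begin{itemize}
\item One algorithm is stable at every admissible load. It is given neither $\epsilon$ nor any queue length of another port, and it has no control channel.
\item Every flow has long-run mean delay $O(h/\epsilon)$, uniformly in $N$ and in the traffic matrix. The corresponding backlog bounds hold, up to a vanishing term, at every time beyond a polynomial in $N/\epsilon$.
\item A flow whose rate is below a small constant times $1/h$ has long-run mean delay $O(h)$. For uniform traffic in a large switch, this is within a factor $O(\log(1/\epsilon))$ of an output-queued switch.
\end{itemize}

The idea is to coordinate only the heavy flows. A port has few of them, so it can afford to serve each from a periodic table. The light flows share the remaining slots as they would in an output-queued switch. The difficulty is that a one-cell buffer may still be full when the next cell is due, and such blocking couples all the ports. We break this coupling by driving the light flows with \emph{tickets}, which move independently of the buffer states. A blocked ticket is discarded, and a small reservation in the table later removes the cell that it leaves behind. The main work is to show that blocking is rare and weakly correlated in time, with constants free of $N$.

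Several components are borrowed. Implicit signalling through the buffers, and the use of unmatched ports for extra transfers, come from \cite{ysp}. Carrying information in packet timing goes back at least to \cite{av}. Rate-based tables are due to \cite{bvn}, and ours is built by Euler partitions \cite{gabow}, in the manner of the low-jitter schedules of \cite{szymanski}. Cell spacing is a classical ATM technique \cite{boyer}, and hybrid networks such as \cite{helios} also treat large and small flows differently.

Section~\ref{sec:prelim} collects three standard tools. Section~\ref{sec:alg} describes the switch and the algorithm, and Section~\ref{sec:stab} proves the main theorem. Section~\ref{sec:delay} derives the delay bounds, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We write $z^+=\max\{z,0\}$, and $X(s,t]=\sum_{s<u\le t}X(u)$ for a sequence $X$.

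\subsection{Single Queues}
The first property follows by unrolling the recursion.

\begin{property}
\label{p:lindley}
If nonnegative sequences satisfy $Y(t)\le\big(Y(t-1)+F(t)-S_1(t)-S_2(t)\big)^+$ for $t\ge1$, then
\[
Y(t)\le\big(Y(0)-S_1(0,t]\big)^+ +\max_{0\le s\le t}\big(F(s,t]-S_2(s,t]\big).
\]
\end{property}

Kingman's inequality \cite{kingman} states that a random walk with i.i.d.\ steps of mean $-m<0$ and variance $\sigma^2$ has expected maximum at most $\sigma^2/(2m)$. With a monotone coupling it gives the following.

\begin{property}
\label{p:kingman}
Let $\xi(1),\xi(2),\dots$ be independent $\{0,1\}$-valued variables with means at most $p\le1$, and let $d>p$. Then
\[
\E\max_{n\ge0}\big(\xi(0,n]-dn\big)\le\frac{p}{2(d-p)}.
\]
In particular, the expectation is at most $p/d$ if $d\ge2p$.
\end{property}

\subsection{Negative Association}
\begin{definition}
A \emph{Bernoulli row} is a random vector in $\{0,1\}^N$ which either has independent entries or always has at most one nonzero entry.
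\end{definition}

The entries of independent Bernoulli rows form a negatively associated family \cite{jp}. We use the following consequence, also from \cite{jp}.

\begin{property}
\label{p:na}
Take finitely many independent Bernoulli rows. For each $j$, let $\phi_j$ be a nonnegative nondecreasing function of their $j$th entries. Then $\E\prod_j\phi_j\le\prod_j\E\phi_j$.
\end{property}

\section{REPOOL: A Distributed Algorithm with Reserved and Pooled Slots}
\label{sec:alg}

\subsection{Switch Model}
The switch is that of \cite{ysp}, with $N\ge2$ inputs and $N$ outputs. A \emph{flow} $f=(i,j)$ has a first-in first-out virtual output queue $VOQ_f$ at input $i$, and a crosspoint buffer $CB_f$ that holds one cell. Each slot $t=1,2,\dots$ has three stages.
\begin{enumerate}
\item $A_f(t)\in\{0,1\}$ cells join $VOQ_f$.
\item Each input may write one cell from one of its VOQs into the corresponding buffer, if that buffer is empty.
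\item Each output may read one cell from one buffer in its column.
\end{enumerate}
The switch starts empty. Let $Q_f(t)$ be the length of $VOQ_f$ at the end of slot $t$, and let $Z_f(t)$ be the \emph{backlog} of $f$, which also counts the cell in $CB_f$.

\begin{definition}
\label{d:traffic}
Let $0<\epsilon\le1/2$. The traffic is \emph{Bernoulli with margin $\epsilon$} if the vectors $(A_{ij}(t))_j$ are Bernoulli rows, independent over $i$ and $t$ and identically distributed in $t$, and the rates $\lambda_{ij}=\E A_{ij}(t)$ satisfy
\[
\sum_j\lambda_{ij}\le1-\epsilon\ \text{ for all } i,\qquad \sum_i\lambda_{ij}\le1-\epsilon\ \text{ for all } j.
\]
\end{definition}

Every admissible rate matrix, meaning one with all port loads below one, has some margin.

\begin{definition}
\label{d:dist}
An algorithm is \emph{fully distributed} if each port acts only on $N$, the slot number, a common random seed independent of the traffic, the occupancy history of its own $N$ buffers and, for an input, its own arrivals. Cell contents are never inspected, and only cells that have arrived are written.
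\end{definition}

DISQUO also uses a common clock and seed. As in \cite{ysp}, the switch is \emph{stable} if the expected backlogs stay bounded. Following Little's law, the \emph{mean delay} of a flow with $\lambda_f>0$ is
\[
D_f=\limsup_{T\to\infty}\frac1{\lambda_fT}\sum_{t=1}^T\E Z_f(t).
\]

\subsection{The REPOOL Scheduling Algorithm}
The algorithm involves three absolute constants. The constant $x_0>0$ is small and is fixed in Appendix~\ref{ap:block}. The integers $C_0$ and $b$ are large and are fixed below. Let $M_0$ be the least power of two that is at least $\max\{N,C_0\}$, and put
\[
M_{k+1}=M_k^2,\qquad L_k=M_k^b,\qquad T_k=M_k^3L_k^2.
\]
Thus $T_{k+1}=T_k^2$. The seed supplies independent times $\tau_k$, uniform on $\{T_k,\dots,2T_k-1\}$. \emph{Setup $k$} occupies the slots $(\tau_k,\tau_k+L_k]$, and \emph{run $k$} occupies $(\tau_k+L_k,\tau_{k+1}]$. The ports are idle before setup $0$. We describe one setup and one run, writing $M=M_k$.

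\emph{Setup, step 1: counting.} For $M^{10}$ slots no input writes, and the outputs empty their columns. An input \emph{registers} a flow $f$ if at least $M^6$ of its cells arrive in these slots. The \emph{nominal rate} $\nu_f$ is this count multiplied by $(1+2/M)M^{-10}$.

\emph{Setup, step 2: signalling.} A \emph{round} consists of $N$ groups of four slots. Group $d$ belongs to the flows $(i,j)$ with $j-i\equiv d \pmod N$. For each registered flow of the group, the input writes a cell in the first or the second slot, and the output reads it in the third or the fourth. Each end sees the choice of the other. A round therefore carries one bit in each direction on every registered flow, and leaves all buffers empty. The first round tells the outputs which flows are registered. The waiting cells suffice for $M^6$ rounds, which are used for the next two steps.

\emph{Setup, step 3: classification.} The inputs send the counts of their registered flows to the respective outputs, and each port adds up its nominal rates. The registered flows form a bipartite graph on the ports. In each connected component, $2N$ exchanges of running maxima give every port the largest sum $\hat\rho$. The component sets $\eta=(1-\hat\rho)/8$. If $\eta<2/M$, it cancels all its registrations. Otherwise it sets
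\begin{equation}
\label{eq:H}
H=32\,\eta^{-1}\ln(1/\eta),\qquad x_f=\nu_fH.
\end{equation}
A registered flow is \emph{light} if $x_f\le x_0$, and \emph{heavy} otherwise. A light flow has the \emph{gap}
\begin{equation}
\label{eq:g}
g_f=\big\lfloor \tfrac12H\ln(1/x_f)\big\rfloor.
\end{equation}

\emph{Setup, step 4: the table.} Form the multigraph with $m_f$ copies of each registered flow, where
\[
m_f=\lceil(1+3\eta)\nu_fM^2\rceil\ \text{ if $f$ is heavy},\qquad m_f=\lceil3\eta\nu_fM^2\rceil\ \text{ if $f$ is light}.
\]
Every degree is at most $(1-5\eta)M^2+N\le M^2$. Split the multigraph into two halves as follows. An edge of multiplicity $m$ gives $\lfloor m/2\rfloor$ copies to each half. Each port then pairs its remaining edges, leaving at most one unpaired. The pairs link these edges into open and closed chains, and the closed chains have even length because the graph is bipartite. Along each chain, assign the edges alternately to the two halves. To do so, the ports pass along the chain, for $N^2$ steps, the least label $(i,j)$ seen and the parity of the distance to it.

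A split halves every multiplicity and every degree, up to rounding. After $\log_2M^2$ levels of splitting we have $M^2$ matchings. In the left-to-right order of the recursion they are the \emph{entries} of the table. Each port stores only its own partners.

Steps 3 and 4 take $O(M^4\log M)$ rounds, and we choose $C_0$ so that $M^6$ rounds suffice. The local computation is polynomial in $M$. We choose $b$ so that the whole setup fits into $M^b$ slots, with idle slots added, at $O(1)$ operations per port per slot.

\emph{The run.} All buffers are empty when the run begins. The ports go through the table cyclically. After every $M-1$ entries they insert a \emph{sweep}, which is the perfect matching $\{(i,j):j-i\equiv d\}$, with $d$ increasing by one from each sweep to the next. Every entry and every sweep is held for two consecutive slots, called its \emph{first} and \emph{second} slot. Let ${\bf X}(t)$ be the matching in slot $t$. A flow in ${\bf X}(t)$ is \emph{scheduled}, and a port not covered by ${\bf X}(t)$ is \emph{free}.

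Each cell of a light flow $f$ that arrives during the run creates a \emph{ticket}, which waits in the \emph{spacer} of $f$. The first ticket is released in its arrival slot. Each later ticket is released in its arrival slot or $g_f$ slots after the previous release, whichever is later. A released ticket joins the end of the \emph{list} of its input. Simultaneous releases are ordered by arrival slot and then by output. All tickets are deleted when the run ends.

\medskip\noindent
\begin{tabular}{p{0.95\textwidth}}
{\bf Input Scheduling Algorithm} (input $i$, slot $t$, after arrivals and releases)\\ \hline
1) If $f=(i,j)\in{\bf X}(t)$ for some $j$: write a cell of $f$, provided that $VOQ_f$ is nonempty and $CB_f$ is empty.\\
2) If $i$ is free and its list is nonempty: remove the first ticket, and let $f$ be its flow.\\
\quad (a) If $CB_f$ is full, write nothing. The ticket is \emph{blocked}.\\
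\quad (b) Otherwise write the head cell of $VOQ_f$, if there is one.\\ \hline
\end{tabular}

\medskip\noindent
\begin{tabular}{p{0.95\textwidth}}
{\bf Output Scheduling Algorithm} (output $j$, slot $t$)\\ \hline
1) If $f=(i,j)\in{\bf X}(t)$ for some $i$: read $CB_f$ if it is full.\\
2) If $j$ is free: read the cell that was written earliest among those in column $j$, breaking ties by input number.\\ \hline
\end{tabular}
\medskip

\subsection{Example}
Let $N=3$ and ${\bf X}(t)=\{(1,1)\}$, with all buffers empty and all VOQs nonempty. Suppose that the first tickets at inputs $2$ and $3$ belong to $(2,1)$ and $(3,2)$. All three inputs write. Output $1$ reads $CB_{11}$ and the free output $2$ reads $CB_{32}$, while the cell in $CB_{21}$ waits. Because of the gap, that cell will usually be gone before the next ticket of $(2,1)$ is removed from the list. If not, that ticket is blocked, and $VOQ_{21}$ keeps a cell for which no ticket remains. The table entries of $(2,1)$ remove this excess.

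\subsection{Discussion}
We count arithmetic and list operations at unit cost. The release slot of a ticket is known on arrival, so an input can keep one linked list for each future slot and append it when that slot comes. An output keeps its full buffers in the order in which they were written. A port thus performs $O(1)$ operations for each slot and each cell.

The ports do exchange information, but only through the timing of data cells, and the setups take a vanishing fraction of the time. In return REPOOL relies on the rates being constant, its table grows as a small power of the time, and its transient is a polynomial of high degree. It is a different algorithm from DISQUO, and we make no claim about the conjecture in \cite{ysp} on DISQUO with local weights.

Some independence between the inputs is necessary for a delay bound free of $N$. If, with probability $1/(2N)$ per slot, all inputs receive a cell for output $1$ together, then the mean delay is at least $(N-1)/2$ under any algorithm.

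\section{System Stability and Backlog}
\label{sec:stab}
We first study one run. We condition on the past, count slots from the start of the run, and let the run continue forever. In Lemmas~\ref{l:table}--\ref{l:block} we fix a component that kept its registrations, so that $2/M\le\eta\le1/8$, and we assume $\lambda_f\le\nu_f$ for its flows. For a port $v$, let $a_v$ be the total nominal rate of its light flows, and put $\mu_v=a_v+\eta\le1$.

\subsection{Service from the Table}
\begin{lemma}
\label{l:table}
In any $n$ consecutive slots, the table entries provide the following.
\begin{enumerate}
\item[(a)] A heavy flow is scheduled in at least $(1+\eta)\nu_fn-C\ln\frac{2}{\eta\nu_f}$ slots.
\item[(b)] A light flow is scheduled in at least $r_f(n-n_f)^+$ second slots, where $r_f=\eta\nu_f/2$ and $n_f=\lceil C/r_f^2\rceil$.
\item[(c)] A port $v$ is free in at least $\mu_v(n-CH)$ slots.
\end{enumerate}
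\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:table}.
\end{IEEEproof}

In addition, the sweeps give every flow of the switch one first slot and one second slot in any $2MN\le2M^2$ consecutive slots.

\subsection{The Ticket System}
For the analysis we give each output a list as well. A ticket of $(i,j)$ that leaves the list of input $i$ joins the list of output $j$ in the same slot, whether or not a cell was written. Ties are broken by input number. After that, a free output removes the first ticket from its list. A ticket is \emph{alive} from its creation until this removal. The motion of the tickets is determined by the table and the arrivals. It does not depend on the buffers.

\begin{lemma}
\label{l:dom}
A cell written for a ticket is read no later than the slot in which that ticket leaves the output list.
\end{lemma}
\begin{IEEEproof}
A cell written by rule 1 is read in the same slot. So every cell seen by a free output was written for a ticket, and the output orders these cells as its list orders their tickets. When a ticket leaves the list, the cells of all earlier tickets have been read, by induction. Its own cell, if still present, is therefore the one that the output reads.
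\end{IEEEproof}

\begin{lemma}
\label{l:alive}
At the end of any slot, the expected number of alive tickets of a light flow $f$ is at most $C\nu_fH$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:alive}.
\end{IEEEproof}

Fix a light flow $f$. Let $\chi(t)=1$ if a ticket of $f$ released in slot $t+1-g_f$ or earlier is alive at the end of slot $t$. Otherwise, and for $t\le0$, let $\chi(t)=0$. Suppose that a ticket of $f$ is blocked in slot $t$. The cell in $CB_f$ was then written for an earlier ticket, which was released by slot $t-g_f$. By Lemma~\ref{l:dom}, that ticket is alive at the end of slot $t-1$. Hence
\begin{equation}
\label{eq:blocked}
\text{a ticket of $f$ is blocked in slot $t$ only if }\chi(t-1)=1.
\end{equation}
The next lemma shows that the reservation of $f$ absorbs the blocked tickets. The bound must be proportional to $\nu_f$, because a port may have $N$ light flows.

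\begin{lemma}
\label{l:block}
If $x_0$ is a small enough absolute constant, then for every $t$,
\[
\E\max_{n\ge0}\big(\chi(t-n,t]-r_f(n-n_f)^+\big)\le2\nu_f.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:block}.
\end{IEEEproof}

\subsection{System Stability}
Call a setup \emph{accurate} if, after step 1, every registered flow has $\lambda_f\le\nu_f\le(1+4/M)\lambda_f$ and every other flow has $\lambda_f\le2M^{-4}$. This holds if each flow with $\lambda_f\ge M^{-4}/2$ has a count within a factor $1\pm1/M$ of its mean, and no other flow is registered. By the Chernoff bound,
\begin{equation}
\label{eq:acc}
\Prob(\text{the setup is not accurate})\le2N^2e^{-M^4/6}.
\end{equation}
If the setup is accurate and $M\ge32/\epsilon$, then $\hat\rho\le1-\epsilon/2$ in every component. No registration is then cancelled, and with $h=\epsilon^{-1}\ln(1/\epsilon)$ we have
\begin{equation}
\label{eq:eta}
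\eta\ge\epsilon/16,\qquad H\le Ch.
\end{equation}

\begin{lemma}
\label{l:run}
Suppose that the setup is accurate and $M\ge32/\epsilon$. Conditionally on the past, the backlog of a flow $f$ after $t$ slots of the run satisfies
\[
\E Z_f(t)\le B_f+\big(Z_f(0)-\lfloor t/(2M^2)\rfloor\big)^+.
\]
Here $B_f=C\lambda_fh+8/M^2$ if $\lambda_f\le c/h$, and $B_f=C/\epsilon$ otherwise.
\end{lemma}
\begin{IEEEproof}
We apply Property~\ref{p:lindley}, with $S_1$ marking the second slots of the sweeps that contain $f$. Since $S_1(0,t]\ge\lfloor t/(2M^2)\rfloor$, this accounts for the term in $Z_f(0)$. It remains to bound the maximum in Property~\ref{p:lindley}.

\emph{Heavy flows.} The buffer $CB_f$ is empty at the end of every slot. Take $Y=Z_f$ and $F=A_f$, and let $S_2$ mark the table slots of $f$. By Lemma~\ref{l:table}(a) and Property~\ref{p:kingman}, the expected maximum is at most
\[
\frac1{2\eta}+C\ln\frac2{\eta\nu_f}.
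\]
As $\nu_f>x_0/H$, this is at most $C/\eta\le C/\epsilon$.

\emph{Unregistered flows.} Take $Y=Z_f$ and $F=A_f$, and let $S_2$ mark the first slots of the sweeps that contain $f$. With $w=2M^2$, any $n$ consecutive slots contain at least $(n-w)^+/w$ of these. The last $w$ slots contribute at most $\lambda_fw$ to the expected maximum. The earlier slots contribute at most $\lambda_fw$ by Property~\ref{p:kingman}, because $1/w\ge2\lambda_f$. The total is at most $8/M^2$.

\emph{Light flows.} Let $V_f(t)$ count the tickets of $f$ in the spacer and the input list, and take $Y=(Q_f-V_f)^+$. Then $Y(0)=Z_f(0)$. Arrivals do not change $Y$. A ticket that causes a write does not change $Y$, and a ticket that finds the VOQ empty leaves $Y=0$. A blocked ticket raises $Y$ by at most one. A slot in which $f$ is scheduled never raises $Y$. If it is a second slot, then $CB_f$ was emptied in the first slot, so a positive $Y$ falls by one.

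By (\ref{eq:blocked}), we may therefore take $F(t)=\chi(t-1)$ and let $S_2$ mark the second slots of the table entries of $f$. By Lemmas~\ref{l:table}(b) and \ref{l:block}, the expected maximum is at most $2\nu_f$. By Lemma~\ref{l:dom}, $Z_f$ is at most $Y$ plus the number of alive tickets of $f$. With Lemma~\ref{l:alive}, the total is at most $C\nu_fH$. This is at most $C\lambda_fh$ by (\ref{eq:eta}), and it is also at most $Cx_0$.

Finally, if $c$ is small, then (\ref{eq:eta}) shows that no flow with $\lambda_f\le c/h$ is heavy.
\end{IEEEproof}

\begin{thm}
\label{thm:main}
REPOOL is fully distributed, and there are absolute constants $C,c>0$ with the following property. Let $N\ge2$, let the traffic be Bernoulli with margin $\epsilon$, and put $h=\epsilon^{-1}\ln(1/\epsilon)$. Then for all $t\ge(N/\epsilon)^C$,
\begin{align}
\E Z_f(t)&\le C/\epsilon &&\text{for every flow $f$},\label{eq:main1}\\
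\E Z_f(t)&\le C\lambda_fh+t^{-c} &&\text{for every flow with $\lambda_f\le c/h$}.\label{eq:main2}
\end{align}
In particular, the switch is stable.
\end{thm}
\begin{IEEEproof}
The rules of Section~\ref{sec:alg} use only the information allowed by Definition~\ref{d:dist}. Time is again counted from the start of operation.

Let $T_k\le t<T_{k+1}$. Since $T_1\le N^C$ and $T_{k+1}=M_{k-1}^{4(2b+3)}$, the condition on $t$ ensures that $k\ge1$ and $M_{k-1}\ge32/\epsilon$. Let $B$ be the value of $B_f$ for $M=M_{k-1}$. It also bounds the value for $M=M_k$. Let $\delta$ be the sum of the bounds (\ref{eq:acc}) for setups $k-1$ and $k$. We first condition on the seed, which is independent of the traffic.

Run $k-1$ starts by slot $3T_{k-1}$, so the backlog of $f$ is then at most $3T_{k-1}$. By slot $T_k$ the run has lasted at least $T_{k-1}^2-3T_{k-1}\ge6M_{k-1}^2T_{k-1}$ slots. The last term in Lemma~\ref{l:run} has therefore vanished, and
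\begin{equation}
\label{eq:prev}
\E\big[Z_f(s);\ \text{setup $k-1$ is accurate}\big]\le B\qquad(T_k\le s\le\tau_k).
\end{equation}
This covers the case $t\le\tau_k$.

Let $t>\tau_k$. During setup $k$ the backlog is at most $Z_f(\tau_k)+L_k$. If $t$ lies in run $k$ and setup $k$ is accurate, then Lemma~\ref{l:run} bounds the conditional mean of $Z_f(t)$ by $B+Z_f(\tau_k)+L_k$. The term $L_k$ can be dropped once $t-\tau_k\ge3M_k^2L_k$. We use (\ref{eq:prev}) at $s=\tau_k$, and the bound $Z_f(t)\le t$ if either setup is inaccurate. In all cases this gives
\begin{equation}
\label{eq:seed}
\E[Z_f(t)\mid\text{seed}]\le2B+t\delta+L_k\,\mathbf 1\{0<t-\tau_k<3M_k^2L_k\}.
\end{equation}
The mean of the last term is at most $3M_k^2L_k^2/T_k=3/M_k$. Also $t\delta\le C/M_k$ by (\ref{eq:acc}), and $8/M_{k-1}^2=8/M_k$. Since $t<M_k^{2(2b+3)}$, these error terms add up to at most $t^{-c}$ in the stated range of $t$. This proves (\ref{eq:main2}), and it proves (\ref{eq:main1}) when $\lambda_f>c/h$. For the other flows (\ref{eq:main1}) follows from (\ref{eq:main2}). Stability follows because $Z_f(t)\le t$ at earlier times.
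\end{IEEEproof}

\section{Delay Performance}
\label{sec:delay}
\begin{cor}
\label{cor:delay}
Under the assumptions of Theorem~\ref{thm:main}, every flow of positive rate has
\[
D_f\le C\epsilon^{-2}\ln(1/\epsilon),
\]
and $D_f\le C\epsilon^{-1}\ln(1/\epsilon)$ if $\lambda_f\le c/h$. The same two bounds hold for the deterministic algorithm obtained by fixing $\tau_k=T_k$.
\end{cor}
\begin{IEEEproof}
Use (\ref{eq:main2}) if $\lambda_f\le c/h$, and (\ref{eq:main1}) otherwise. If $\tau_k=T_k$, then (\ref{eq:seed}) still holds. Its last term sums to at most $3T_k/M_k$ over $T_k\le t<T_{k+1}$, so it does not affect the time average in the limit.
\end{IEEEproof}

The simulations in \cite{ysp} use uniform, lin-diagonal and hot-spot traffic, with every input at load $1-\epsilon$. In each pattern, at most one flow per input has a rate above $2/N$. For Bernoulli arrivals and $N\ge2h/c$, Theorem~\ref{thm:main} therefore bounds the long-run backlog per input by $Ch+C/\epsilon$. The delay averaged over all cells is then $O(\epsilon^{-1}\log(1/\epsilon))$.

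For comparison, take uniform traffic with at most one arrival per input per slot. An output-queued switch then has mean delay $\frac{N-1}{N}\cdot\frac{1-\epsilon}{2\epsilon}$ \cite{karol}, and no switch whose outputs send one cell per slot can do better. So the bound $O(h)$ is tight up to its logarithm. For fixed $N$, the order $1/\epsilon$ in (\ref{eq:main1}) cannot be improved.

\section{Conclusion}
\label{sec:concl}
Under Bernoulli traffic with independent inputs, a crosspoint buffered switch with one-cell buffers, no speedup and no control channel can be stable at every admissible load, with a long-run mean delay bounded independently of its size. For general rate matrices our bound exceeds the output-queued lower bound by a factor of order $\epsilon^{-1}\log(1/\epsilon)$, and the centralized policies of \cite{swz,aw} depend better on $\epsilon$ in their regimes. We do not know whether a fully distributed algorithm can reach delay $O(1/\epsilon)$ uniformly in $N$.

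\appendices
\section{Proof of Lemma \ref{l:table}}
\label{ap:table}
Number the entries of the repeated table $0,1,2,\dots$, and call a range $[k2^d,(k+1)2^d)$ a \emph{block}. Let $m_v$ be the degree of port $v$ in the multigraph. Halving an integer $m$ a total of $l$ times, with either rounding at each step, gives $\lfloor m/2^l\rfloor$ or $\lceil m/2^l\rceil$. So a block of length $2^d$ contains $f$ in $2^dm_f/M^2$ entries and covers $v$ in $2^dm_v/M^2$ entries, each up to an error below one. A range of $n\ge1$ entries is a disjoint union of at most $2\log_2(2n)$ blocks.

Now take $n\ge1$ consecutive slots. The entries whose second slot is among them are consecutive, and there are $(1-1/M)n/2+O(1)$ of them. The same holds for first slots. Up to errors $C\ln(2n)$, flow $f$ therefore has $(1-1/M)m_fn/(2M^2)$ slots of each kind, and port $v$ has $(1-1/M)(1-m_v/M^2)n$ free slots.

Since $N/M^2\le1/M\le\eta/2$, we have
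\[
(1-1/M)(1+3\eta)\ge1+2\eta,\qquad \tfrac32(1-1/M)\eta\ge\eta.
\]
The heavy flows at $v$ have total nominal rate at most $1-8\eta-a_v$. Hence
\[
(1-1/M)(1-m_v/M^2)\ge1-\frac1M-(1-8\eta-a_v)-3\eta-\frac N{M^2}\ge a_v+4\eta.
\]
It remains to use the inequality $C\ln(2n)\le yn+C'\ln(2/y)$ for $0<y\le1$. Take $y=\eta\nu_f$ for (a), $y=r_f$ for (b), and $y=\eta$ for (c). In (c), note that $\mu_vH\ge32\ln(1/\eta)$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{l:alive}}
\label{ap:alive}
In this appendix and the next, only light flows are considered. We need estimates that survive conditioning on one arrival and deleting early arrivals. Call an arrival process \emph{dominated} if it consists of Bernoulli rows, independent over inputs and slots, and $\E A_f(t)\le\nu_f$ for all pairs $(f,t)$ with at most one exception. At the exceptional pair an arrival is certain, and we call it \emph{planted}. A dominated process with no planted arrival remains dominated when it is conditioned on an event $A_f(t)=1$. Lemmas~\ref{l:spacer} and \ref{l:list} hold for every dominated process.

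Put $y_f=\sqrt{x_f}$. If $x_0$ is below an absolute threshold, then (\ref{eq:g}) gives
\begin{equation}
\label{eq:gap}
g_f\ge4H,\qquad e\,\nu_f(g_f+1)\le y_f\le e^{-g_f/H}\le e^{-4}.
\end{equation}
No constant $C$ in the appendices depends on $x_0$ below this threshold. For $k\ge1$, a given set of at most $k(g_f+1)$ slots contains $k$ or more unplanted arrivals of $f$ with probability at most
\begin{equation}
\label{eq:count}
\binom{k(g_f+1)}{k}\nu_f^k\le y_f^k.
\end{equation}

\begin{lemma}
\label{l:spacer}
(a) At the end of slot $t$, the spacer of $f$ holds at most
\[
P_f(t)=\max_{0\le s\le t}\big(A_f(s,t]-\lceil(t-s)/g_f\rceil\big)
\]
tickets. For $0\le\theta\le2$ we have $\E e^{\theta P_f(t)}\le1+C\theta\nu_fH$ if $f$ has no planted arrival, and $\E e^{\theta P_f(t)}\le C$ in any case.

(b) A planted ticket waits more than $u\ge0$ slots in its spacer with probability at most $2e^{-u/H}$.
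\end{lemma}
\begin{IEEEproof}
We drop the index $f$.

(a) Suppose that the spacer is nonempty, and let $s+1\le t$ be the last slot in which a ticket was released on arrival. All earlier tickets were released before it. Since then there has been a release every $g$ slots, which makes $\lceil(t-s)/g\rceil$ releases in $(s,t]$. This proves the first claim.

If $P(t)\ge k\ge1$, then for some $m\ge1$ the last $mg$ slots contain $m+k$ arrivals. Without a planted arrival, (\ref{eq:count}) gives
\[
\Prob(P(t)\ge k)\le\sum_{m\ge1}y^{m+k}\le2xe^{-4(k-1)}.
\]
Hence $\E e^{\theta P(t)}-1\le\sum_{k\ge1}\theta e^{\theta k}\Prob(P(t)\ge k)\le C\theta x$. A planted arrival raises $P(t)$ by at most one.

(b) Suppose that the planted ticket waits more than $u$ slots. Let the last ticket released on arrival before it be its $m$th predecessor. The planted ticket is released $mg$ slots after that predecessor arrived. So $mg>u$, and $m$ unplanted arrivals lie in the $mg$ slots before the planted one. By (\ref{eq:count}) and (\ref{eq:gap}), the probability is at most $\sum_{m>u/g}y^m\le2e^{-u/H}$.
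\end{IEEEproof}

Let $\alpha_v(t)$ be the age of the list of port $v$ at the end of slot $t$. This is $t$ minus the slot in which its first ticket joined it, or zero if the list is empty.

\begin{lemma}
\label{l:list}
For every port $v$, every slot $t$ and every $u\ge0$,
\begin{align}
\Prob(\alpha_v(t)\ge u)&\le\eta^{-C}e^{-\eta u/2},\label{eq:age}\\
\Prob(\text{list $v$ is nonempty at the end of all of $t,\dots,t+u$})&\le\eta^{-C}e^{-\eta^2u/4}.\label{eq:busy}
\end{align}
A planted ticket created in slot $t$ is alive at the end of slot $t+u$ with probability at most $Ce^{-u/(3H)}$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a sufficient condition.} Write $a=a_v$ and $\mu=\mu_v$, and put $\theta=\eta/(2\mu)$. Then $\eta/2\le\theta\le1/2$ and $a\theta\le\eta/2$. Let $A_v$ count the arrivals of the light flows at $v$. Let $U_v(s)$ count their tickets that have been created by the end of slot $s$ but have not yet joined list $v$. We show that (\ref{eq:age}) and (\ref{eq:busy}) follow from
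\begin{equation}
\label{eq:up}
\E e^{\theta U_v(s)}\le\eta^{-C}\quad\text{for all } s.
\end{equation}
By Property~\ref{p:na} at an input, and by independence at an output,
\[
\E e^{\theta A_v(s,t]}\le\exp\big(\theta+a(e^\theta-1)(t-s)\big).
\]
Moreover $a(e^\theta-1)\le a\theta+a\theta^2\le\theta\mu-\eta^2/4$. The variables $U_v(s)$ and $A_v(s,t]$ are independent, and $e^{\eta H}=\eta^{-32}$. Markov's inequality thus gives, for $s<t$,
\begin{equation}
\label{eq:chernoff}
\Prob\big(U_v(s)+A_v(s,t]\ge\mu(t-s+u-CH)\big)\le\eta^{-C}e^{-\eta^2(t-s)/4-\eta u/2}.
\end{equation}

Suppose that a ticket joins the list in slot $t$ and is still there at the end of slot $t+u$. Let $s<t$ be the last slot at whose end the list was empty, possibly $s=0$. Every free slot in $(s,t+u]$ removes a ticket that joined in $(s,t]$, and at most $U_v(s)+A_v(s,t]$ tickets did so. By Lemma~\ref{l:table}(c), the event in (\ref{eq:chernoff}) occurs. Summing over $s$, and then over the possible ages, gives (\ref{eq:age}).

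Suppose next that the list is nonempty at the end of all of $t,\dots,t+u$, and define $s$ in the same way. Every free slot in $(s,t+u]$ removes a ticket that joined in $(s,t+u]$. Apply (\ref{eq:chernoff}) with $(t+u,0)$ in place of $(t,u)$, and sum over $s<t$. This gives (\ref{eq:busy}).

\emph{Step 2: inputs.} At an input, $U_v(s)\le\sum_fP_f(s)$, and each $P_f(s)$ is a nondecreasing function of the arrivals of $f$. Property~\ref{p:na} and Lemma~\ref{l:spacer}(a) give
\[
\E e^{\theta U_v(s)}\le Ce^{C\theta aH}\le\eta^{-C}.
\]
So (\ref{eq:age}) and (\ref{eq:busy}) hold at every input.

We will use the inequality
\begin{equation}
\label{eq:absorb}
\min\{1,(u+1)\eta^{-C}e^{-\eta u/6}\}\le C'e^{-u/H}.
\end{equation}
To check it, note that the second term of the minimum is at most $e^{-\eta u/24}\le e^{-u/H}$ once $u$ exceeds a constant multiple of $H$. For smaller $u$, use the first term.

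Suppose that a planted ticket created at input $i$ in slot $t$ is still in the spacer or the input list at the end of slot $t+u$. Either it waited more than $u/3$ slots in the spacer, or $\alpha_i(t')\ge u/3-1$ for some $t'\in[t,t+u]$. By Lemma~\ref{l:spacer}(b), (\ref{eq:age}) and (\ref{eq:absorb}),
\begin{equation}
\label{eq:inlife}
\Prob(\text{the planted ticket is at its input at the end of slot } t+u)\le Ce^{-u/(3H)}.
\end{equation}

\emph{Step 3: outputs.} For $f=(i,j)$, recall that $V_f(s)$ counts the tickets of $f$ in the spacer and the input list. Releases are at least $g_f$ slots apart, so
\[
V_f(s)\le P_f(s)+1+\alpha_i(s)/g_f.
\]
By (\ref{eq:age}) and (\ref{eq:absorb}), $\Prob(\alpha_i(s)\ge u)\le Ce^{-u/H}$. As $g_f\ge4H$, this gives $\E e^{2\alpha_i(s)/g_f}\le C$. The Cauchy--Schwarz inequality and Lemma~\ref{l:spacer}(a) then give
\begin{equation}
\label{eq:crude}
\E e^{V_f(s)}\le C
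\end{equation}
for every dominated process.

If input $i$ has no planted arrival, we can say more. Let $I_u$ indicate that a ticket of $f$ is created in slot $s-u$ and is still at the input at the end of slot $s$. Then $V_f(s)=\sum_uI_u$. For $\theta\le1/2$,
\begin{align*}
\E e^{\theta V_f(s)}-1&\le\theta\,\E\big[V_f(s)e^{V_f(s)/2}\big]\\
&\le\theta\nu_f\sum_{u}\E\big[I_ue^{V_f(s)/2}\,\big|\,A_f(s-u)=1\big]\\
&\le C\theta\nu_f\sum_{u\ge0}e^{-u/(6H)}\le C\theta\nu_fH.
\end{align*}
The second line omits any $u$ for which the arrival is impossible. The third line applies the Cauchy--Schwarz inequality, (\ref{eq:inlife}) and (\ref{eq:crude}) to the conditioned process.

At output $j$ we have $U_j(s)=\sum_iV_{ij}(s)$. The terms are independent, since each is determined by the arrivals at one input. At most one input has a planted arrival, and for it we use (\ref{eq:crude}). Hence $\E e^{\theta U_j(s)}\le Ce^{C\theta a_jH}\le\eta^{-C}$, which is (\ref{eq:up}). So (\ref{eq:age}) and (\ref{eq:busy}) hold at every output.

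\emph{Step 4: lifetimes.} Suppose that a planted ticket of $(i,j)$ created in slot $t$ is alive at the end of slot $t+u$. Either it waited more than $u/3$ slots in the spacer, or one of $\alpha_i,\alpha_j$ reached $u/3-1$ during $[t,t+u]$. The last claim follows in the same way as (\ref{eq:inlife}).
\end{IEEEproof}

To prove Lemma~\ref{l:alive}, condition on an arrival of $f$ in slot $t-u$ and sum over $u$. The expected number of alive tickets at the end of slot $t$ is at most
\[
\sum_{u\ge0}\nu_f\,Ce^{-u/(3H)}\le C\nu_fH. \tag*{$\blacksquare$}
\]

\section{Proof of Lemma \ref{l:block}}
\label{ap:block}
Let $f=(i,j)$. Let $\chi_\ell(t)$ be the value of $\chi(t)$ in the ticket system that receives only the arrivals of the slots $(t-\ell,t]$. Then $\chi_0(t)=0$, and $\chi_\ell(t)=\chi(t)$ for $\ell\ge t$. We first show that old arrivals rarely matter.

\begin{lemma}
\label{l:memory}
For all $t$ and $\ell\ge0$, $\ \Prob\big(\chi_{\ell+1}(t)\ne\chi_\ell(t)\big)\le\eta^{-C}e^{-\eta^2\ell/C}$.
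\end{lemma}
\begin{IEEEproof}
Renumber the slots so that $t=\ell$. The first system receives the arrivals of slots $0,\dots,\ell$, and the second those of slots $1,\dots,\ell$. Put $n=\lfloor\ell/3\rfloor$. We may assume $n\ge1$. In the two steps on spacers and input lists we allow a planted arrival.

\emph{Spacers.} Consider a light flow $f'$ with gap $g$. If it has no arrival in slot $0$, its releases agree in the two systems. Otherwise number its tickets $0,1,\dots$, and let $K$ be the largest index such that ticket $m$ arrives by slot $mg$ for all $m\le K$. The first system releases these tickets in slots $0,g,\dots,Kg$, and the second releases tickets $1,\dots,K$ no later. Ticket $K+1$, if it exists, is released on arrival in both systems, and all later releases agree.

The releases after slot $n$ therefore agree unless $Kg>n$. With $k=\lceil n/g\rceil$, that event requires an arrival in slot $0$ and $k$ more by slot $kg$. By (\ref{eq:count}), its probability is at most $\nu_{f'}y_{f'}^k$, or at most $y_{f'}^k$ if $f'$ has the planted arrival. By (\ref{eq:gap}), $y_{f'}^k\le e^{-n/H}$. Summing over the flows of one input, all its releases after slot $n$ agree, except with probability at most $2e^{-n/H}$.

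\emph{Input lists.} Suppose that two lists have the same free slots and receive the same tickets after slot $n$. The one that is longer at the end of slot $n$ remains at least as long. When it becomes empty, both are empty, and they are identical from then on. Call an input \emph{settled} if its releases after slot $n$ agree and its two lists are empty together at the end of some slot in $[n,2n]$. Apply (\ref{eq:busy}) to both systems, and use $1/H\ge\eta^2/32$. Any given input is then unsettled with probability at most
\[
q=\eta^{-C}e^{-\eta^2n/C},
\]
even after conditioning on one arrival.

\emph{The output list.} A settled input forwards the same tickets in both systems after slot $2n$. An input with no arrival for output $j$ forwards nothing to $j$ in either system. So the two lists of $j$ receive the same tickets in $(2n,\ell]$, unless some cell of a light flow to $j$ arrives at an unsettled input during $[0,\ell]$. We sum over the possible flows and slots of this cell, and condition on its arrival. The probability is at most $(\ell+1)a_jq$, with no factor $N$.

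By (\ref{eq:busy}) and the argument above, the two lists of $j$ are then empty together at the end of some slot in $[2n,3n]$, except with probability at most $2\eta^{-C}e^{-\eta^2n/4}$. If input $i$ is also settled, then at the end of slot $\ell$ the lists of $i$ and $j$ hold the same tickets of $f$ in both systems, with the same release slots. The two values of $\chi$ then agree. Adding the exceptional probabilities proves the lemma.
\end{IEEEproof}

Next we bound $\Prob(\chi_\ell(t)=1)$. Write $g=g_f$ and $t'=t-\lfloor g/2\rfloor$. Take a ticket released by slot $t+1-g$ and alive at the end of slot $t$. If it is in the input list at the end of slot $t'$, then $\alpha_i(t')\ge g/2-1$. Otherwise $\alpha_j(t)\ge g/2-1$. By (\ref{eq:age}), the probability is at most $\eta^{-C}e^{-\eta g/4}$.

Put $\gamma=\ln(1/x_0)$. By (\ref{eq:H}), (\ref{eq:g}) and $\ln(1/\eta)\ge2$,
\[
\frac{\eta g}4\ge4\ln\frac1\eta\,\ln\frac1{x_f}-1\ge4\ln\frac1{x_f}+2\gamma\ln\frac1\eta-1.
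\]
Since $x_f=\nu_fH\le\nu_f\eta^{-C}$, we obtain for all $\ell$ and $t$
\begin{equation}
\label{eq:p}
\Prob(\chi_\ell(t)=1)\le p:=\eta^{2\gamma-C}\nu_f^4.
\end{equation}

For $\ell\ge1$, let $\xi_\ell(t)$ indicate that $\chi_\ell(t)=1$ and $\chi_{\ell-1}(t)=0$. Then $\chi(t)\le\sum_\ell\xi_\ell(t)$. By (\ref{eq:p}) and Lemma~\ref{l:memory},
\[
\E\xi_\ell(t)\le p_\ell:=\min\{p,\ \eta^{-C}e^{-\eta^2\ell/C}\}.
\]
A minimum is at most the geometric mean, so
\[
\sum_{\ell\ge1}\ell\sqrt{p_\ell}\le p^{1/4}\eta^{-C}\le\eta^{\gamma/2-C}\nu_f.
\]
Also $n_fp\le\eta^{2\gamma-C}\nu_f^2$. The constants here do not depend on $x_0$, and $\eta\le1/8$. We now fix $x_0$ so small that $p\le1$ and
\begin{equation}
\label{eq:fix}
\sum_{\ell\ge1}\ell\sqrt{p_\ell}\le\frac{\eta\nu_f}4=\frac{r_f}2,\qquad n_fp\le\nu_f.
\end{equation}

The variable $\xi_\ell(t)$ depends only on the arrivals in $(t-\ell,t]$. For fixed $\ell$, the variables whose times lie in one residue class modulo $\ell$ are therefore independent. Apply Property~\ref{p:kingman} to each of the $\ell$ classes, backwards in time, with $d=2\sqrt{p_\ell}\ge2p_\ell$. This gives
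\[
\E\max_{n\ge0}\big(\xi_\ell(t-n,t]-2\sqrt{p_\ell}\,n\big)\le\tfrac12\ell\sqrt{p_\ell}.
\]
By (\ref{eq:fix}), $\sum_\ell2\sqrt{p_\ell}\le r_f$. Summing over $\ell$, we obtain for every $t$
\begin{equation}
\label{eq:last}
\E\max_{n\ge0}\big(\chi(t-n,t]-r_fn\big)\le\nu_f.
\end{equation}
The maximum in Lemma~\ref{l:block} is at most $\chi(t-n_f,t]$ plus the maximum in (\ref{eq:last}) at time $t-n_f$. Its mean is therefore at most $n_fp+\nu_f\le2\nu_f$. \hfill$\blacksquare$

\end{document}
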